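# The Query Complexity of Distribution-Free Low-Degree Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halevy and Kushilevitz gave a distribution-free tester for $m$-variate polynomials of degree $d$ over $\mathbb F_q$ that makes $O(d^2+d/\epsilon)$ queries. The term $d/\epsilon$ pays for self-correcting $O(1/\epsilon)$ samples one at a time. We determine how much of it can be saved. For every fixed $m\ge2$ and a large enough constant $C=C(m)$, we prove two tight bounds.

- If $q\ge C(d/\epsilon+\epsilon^{-7})$, the query complexity is $\Theta(d\,\epsilon^{-(1-1/m)}+\epsilon^{-1})$.
- If $q\ge Cd$ and $d\ge C\epsilon^{-\max\{m,7\}}$, it is $\Theta\big((d/\epsilon)/\min\{\epsilon^{-1/m},(q/d)^{1/(m-1)}\}\big)$.

The new tester covers its samples by absolutely irreducible curves of small total degree. The lower bounds hold for adaptive testers with two-sided error that know the distribution. We also show that over $GF(2)$, for $d\ge2$ and sufficiently many variables, $\Omega(2^d/(d\epsilon))$ queries are necessary. This is within a factor $O(d)$ of the cost of self-correcting every sample.

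## 1 Introduction

A property tester decides whether a function has a given property or is $\epsilon$-far from it. In the *distribution-free* model of Goldreich, Goldwasser and Ron [13], distance is measured under an unknown distribution $D$, which the tester may sample.

Halevy and Kushilevitz [14] gave a general method for building such testers. First, verify that the input $f$ is close, under the uniform distribution, to a function $g$ with the property. Then draw $O(1/\epsilon)$ points from $D$, compute $g$ at each of them by self-correction, and compare with $f$. This multiplies the cost of self-correction by $1/\epsilon$. We ask whether the product is necessary for their main example, low-degree polynomials.

*Distribution-free low-degree tests.* For $q>10d$, the tester of [14] makes $O(d^2+d/\epsilon)$ queries. When $q$ is at least a large constant times $d$, the uniform test of Friedl and Sudan [12] removes the first term and leaves $O(d/\epsilon)$. We know of no better tester, apart from learning the polynomial outright, and of no lower bound beyond the folklore $\Omega(d+1/\epsilon)$. Over $GF(2)$, uniform testing takes $O(2^d+1/\epsilon)$ queries [6], and the method of [14] turns this into $O(2^d/\epsilon)$. The problem has also been studied over the reals [1].

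*Handling many points together.* Passing one curve through several points is a classical idea from PCP constructions [2]. The parametrized curve used there has degree about $t$ for $t$ points, so reading a polynomial along it still costs about $dt$ queries. Cramer, Xing and Yuan [11] use algebraic curves to correct $t$ points together, with $O(q^2t)$ queries and very small error probability.

### 1.1 Our Contributions

Let $Q$ be the query complexity of distribution-free testing of degree $d$ over $\mathbb F_q^m$. In the first two results $m\ge2$ is fixed, and constants may depend on it.

*Large fields.* For $q\ge C(d/\epsilon+\epsilon^{-7})$, Theorem 2 shows that
$$Q=\Theta\big(d\,\epsilon^{-(1-1/m)}+\epsilon^{-1}\big).$$
For example, with two variables and $\epsilon=1/d$, the complexity is $\Theta(d^{3/2})$. Both self-correction and learning cost $\Theta(d^2)$ in this case.

Our tester does not require its curves to be random, so it can choose them as economically as possible. We prove that any $t$ points lie on absolutely irreducible curves, *defined over $\mathbb F_q$*, of total degree $O(t^{1-1/m})$, provided $q\ge Ct^7$. The main difficulty is the field of definition: a curve defined only over an extension has too few points at which $f$ can be queried. We resolve it with Hilbert function estimates, whose use in the polynomial method we take from [4, 20].

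*The size of the field.* The saving depends on $q$. For $q\ge Cd$ and $d\ge C\epsilon^{-\max\{m,7\}}$, Theorem 3 shows that
$$Q=\Theta\left(\frac{d/\epsilon}{\min\{\epsilon^{-1/m},\ (q/d)^{1/(m-1)}\}}\right).$$
In this range, if $q=O(d)$, the term $d/\epsilon$ of [14] is optimal already for two variables.

The lower bounds study sets in which the value of a polynomial at each point is determined by its values at the others. These are the *Cayley–Bacharach sets* of algebraic geometry. Small sets of this kind are known to lie on low-dimensional linear spaces [18, 21] and on low-degree curves [3, 16]. Lemmas 7 and 8 are statements of these two types, and we prove the forms that we need.

*Small fields.* Theorem 4 gives a lower bound over every finite field, for $d\ge2$ and sufficiently many variables. Over $GF(2)$ it reads $Q=\Omega(2^d/(d\epsilon))$. Hence the additive bound of [6] does not extend to the distribution-free model.

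## 2 Definitions

Throughout, $F=\mathbb F_q$, $m\ge 2$, $d\ge1$ and $0<\epsilon\le1/8$. Let $\mathcal P$ be the space of functions $F^m\to F$ given by polynomials of total degree at most $d$. Put $dist_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$, and let $U$ be the uniform distribution. A function is *$(\epsilon,D)$-far* from $\mathcal P$ if its $D$-distance from every member of $\mathcal P$ is at least $\epsilon$.

**Definition 1.** A *distribution-free tester* may query $f$ and sample $D$. For every $D$, it must accept each $f\in\mathcal P$, and reject each $f$ that is $(\epsilon,D)$-far from $\mathcal P$, with probability at least $2/3$. We denote by $Q$ the least worst-case number of queries made by such a tester.

Our tester has one-sided error and draws $O(1/\epsilon)$ samples. We make no claim about its running time. Our lower bounds allow any number of samples.

Let $\bar F$ be the algebraic closure of $F$.

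**Definition 2.** For $A\subseteq\bar F^m$, let $h_A(k)$ be the dimension of the space of functions on $A$ given by polynomials of degree at most $k$. A finite set $A$ is *$k$-independent* if $h_A(k)=|A|$.

**Definition 3.** Let $S$ be finite and let $x\in S$. A polynomial *separates* $x$ in $S$ if it vanishes on $S\setminus\{x\}$ but not at $x$. The set $core_k(S)$ consists of the points of $S$ that no polynomial of degree at most $k$ separates.

For subsets of $F^m$, these notions are the same whether coefficients are taken in $F$ or in $\bar F$. A set is $k$-independent exactly when its $k$-core is empty.

**Observation 1.** If $Y$ is $k$-independent and $u\notin Y$, then $Y\cup\{u\}$ is $(k+1)$-independent. In particular, any $k+1$ points are $k$-independent.

Indeed, multiply the separator of each $y\in Y$ by an affine function that vanishes at $u$ but not at $y$. Subtracting suitable multiples of these products from the constant $1$ separates $u$.

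In Sections 3 and 4, $C$ denotes a sufficiently large constant depending only on $m$, which may differ between statements. Implied constants in those sections may also depend on $m$.

## 3 A Tester for a Fixed Number of Variables

### 3.1 Preliminaries

We use two standard procedures. Each makes $O(d)$ queries when $q\ge Cd$.

*The uniform test.* Suppose that the restriction of $f$ to a random line has expected relative distance $\delta\le1/10$ from the univariate polynomials of degree at most $d$. Then $dist_U(f,\mathcal P)\le2\delta$ [12]. The test interpolates from $d+1$ points of a random line and compares with $f$ at a random point of that line. With $O(1)$ repetitions, it always accepts $f\in\mathcal P$, and it rejects with probability at least $2/3$ if $dist_U(f,\mathcal P)>1/200$.

*Self-correction.* $Correct(z)$ picks a uniform $v\in F^m$ and reads $f(z+iv)$ for $4d$ nonzero values of $i$. It returns the value at $0$ of a nearest univariate polynomial of degree at most $d$. If $g\in\mathcal P$ and $dist_U(f,g)\le1/200$, then by Markov's inequality it returns $g(z)$ with probability at least $49/50$. If $f=g$, it always does.

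Varieties are reduced and taken over $\bar F$, so "irreducible" means absolutely irreducible. They are affine unless stated otherwise. A *curve* is a variety of pure dimension one. A variety is *defined over $F$* if the Frobenius map $x\mapsto x^q$ preserves it.

If a hyperplane $H$ contains no component of $V$, then multiplication by its equation is injective on polynomial functions on $V$. Therefore
$$h_V(k)\ge h_V(k-1)+h_{V\cap H}(k).\tag{1}$$

We also use the following facts.

- **(G1)** (Bézout.) If $V$ is irreducible and $p_1,\dots,p_s$ have degree at most $k$, then the degrees of the components of $V\cap\{p_1=\dots=p_s=0\}$ sum to at most $k^s\deg V$.
- **(G2)** (Chardin [9].) If $V$ is irreducible of dimension $j$, then $h_V(k)\le\deg V\cdot\binom{k+j}{j}$.
- **(G3)** A curve $\Lambda$ of degree $\Delta$ is the common zero set of polynomials of degree at most $\Delta$. By (1) and Observation 1, it has $h_\Lambda(k)\ge\sum_{i=0}^k\min\{i+1,\Delta\}\ge\frac k2\min\{k,\Delta\}$. A variety $V$ of dimension at least two has $h_V(k)\ge\binom{k+2}2$.
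- **(G4)** Let $\Gamma$ be an irreducible curve of degree $\Delta$, and let $q\ge C\Delta^5$. If $\Gamma$ is defined over $F$, it has between $q/2$ and $2q$ points in $F^m$ (Weil's bound; see [8]). Otherwise it has at most $\Delta^2$ such points, since they also lie on its Frobenius image.

### 3.2 The tester

The tester rests on the following lemma, which is proved in Section 3.3.

**Lemma 1.** *If $q\ge Cb^7$, then any set of at most $b$ points of $F^m$ is covered by irreducible curves defined over $F$ whose degrees sum to $O(b^{1-1/m})$.*

> **Curve-Test**$(\epsilon,d,b)$
>
> 1. Run the uniform test. If it rejects, **return FAIL**.
> 2. Draw $\lceil3/\epsilon\rceil$ samples from $D$, and split them into as few batches of size at most $b$ as possible. Cover each batch as in Lemma 1. Assign each sample to one curve containing it.
> 3. For each curve $\Gamma$:
>    - (a) Fix a set $Z_\Gamma$ of $2d\deg\Gamma$ points of $\Gamma\cap F^m$. Query $f$ on $Z_\Gamma$ and on the samples assigned to $\Gamma$. If no member of $\mathcal P$ agrees with all these values, **return FAIL**.
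>    - (b) Repeat four times: choose $z\in Z_\Gamma$ uniformly, and if $Correct(z)\ne f(z)$, **return FAIL**.
> 4. **return PASS**.

**Theorem 1.** *Let $1\le b\le1/\epsilon$ be an integer, and let $q\ge C(b^7+d\,b^{1-1/m})$. Then Curve-Test is a distribution-free tester for $\mathcal P$ with one-sided error. It makes $O\big(1/\epsilon+d/(\epsilon b^{1/m})\big)$ queries.*

*Proof.* The sets $Z_\Gamma$ exist by (G4) and the assumption on $q$. There are $O(1/(\epsilon b))$ batches, so the curves have total degree $O(1/(\epsilon b^{1/m}))$. Apart from its samples, a curve $\Gamma$ costs $O(d\deg\Gamma)$ queries. This gives the query bound. Members of $\mathcal P$ pass every check.

Let $f$ be $(\epsilon,D)$-far from $\mathcal P$. If $dist_U(f,\mathcal P)>1/200$, Step 1 rejects with probability at least $2/3$. Otherwise, take $g\in\mathcal P$ with $dist_U(f,g)\le1/200$. Since $dist_D(f,g)\ge\epsilon$, with probability at least $1-e^{-3}$ some sample $x$ has $f(x)\ne g(x)$. Let $\Gamma$ be its curve.

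Suppose that Step 3(a) passes for $\Gamma$, with a polynomial $p$. Then $p-g$ is nonzero at $x$. As $\Gamma$ is irreducible, (G1) shows that $p-g$ has at most $d\deg\Gamma$ zeros on it. So $f\ne g$ on at least half of $Z_\Gamma$, and each round of Step 3(b) rejects with probability at least $0.49$. The tester accepts with probability at most $e^{-3}+0.51^4<1/3$. □

### 3.3 Covering points by curves

We need three tools. The first finds varieties on which a finite set determines all polynomials of low degree.

**Lemma 2.** *Let $A\subseteq\bar F^m$ be finite and let $k\ge1$. There are finitely many irreducible varieties $Z$ of positive dimension such that:*

1. *together they contain all but at most $k^m$ points of $A$;*
2. *for each $Z$, every polynomial of degree at most $k$ that vanishes on $A\cap Z$ vanishes on $Z$.*

*Proof.* Start with $Z=\bar F^m$. Whenever a current variety $Z$ of positive dimension violates the second condition, take a polynomial $p$ that witnesses this. Replace $Z$ by the components of $Z\cap\{p=0\}$, which have dimension one less. The process terminates, and $A$ stays covered. By (G1), the sum of $k^{\dim Z}\deg Z$ over the current varieties never increases. So at most $k^m$ of the final varieties are points. □

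The second tool is due to Chardin and Philippon [10]. We include a proof, since we use it for reducible varieties in positive characteristic.

**Lemma 3.** *Let $B$ be the zero set of a family of polynomials of degree at most $\ell$, where $\ell\ge1$. Let $V$ be a union of $j$-dimensional components of $B$. Then, for $k\ge m\ell$,*
$$h_V(k)\ge\deg V\cdot\binom{k-m\ell+j}{j}.$$

*Proof.* Let $j=0$. The points of $V$ are isolated zeros of $m$ general linear combinations $g_1,\dots,g_m$ of the family. Write
$$g_i(y)-g_i(z)=\sum_sA_{is}(y,z)(y_s-z_s),$$
with $\deg A_{is}<\ell$, and put $J(y,z)=\det(A_{is})$.

For $z'\in V$, let $R_{z'}$ be the local ring at $z'$ modulo $(g_1,\dots,g_m)$. For $z\in V\setminus\{z'\}$, Cramer's rule shows that $J(\cdot,z)=0$ in $R_{z'}$, because some $y_s-z_s$ is a unit there. On the other hand, $J(\cdot,z')$ generates the socle of $R_{z'}$, and so is nonzero there (Wiebe's lemma; see [7, Section 2.3]).

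Suppose that $\sum_{z\in V}c_zp(z)=0$ for all $p$ of degree at most $m\ell$. Then $\sum_zc_zJ(\cdot,z)=0$. Passing to $R_{z'}$ gives $c_{z'}=0$. Thus $V$ is $m\ell$-independent.

For $j>0$, take a general hyperplane $H$. Then $V\cap H$ is a union of $(j-1)$-dimensional components of $B\cap H$, and it has the same degree as $V$. Apply induction, and sum (1) over the degrees $m\ell,\dots,k$. □

The third tool is an effective form of Bertini's theorem. We derive it from a theorem of Kaltofen [17]. For $n\ge2$, a multivariate polynomial of degree at most $n$ is irreducible of degree exactly $n$ if and only if its coefficients are not a common zero of a certain family of polynomials. These *Noether forms* have degree at most $12n^6$, in every characteristic.

**Lemma 4.** *Let $W$ be an irreducible projective variety defined over $F$, of dimension $j\ge2$ and degree $\Delta$. If $q>768j\Delta^7$, then some $j-1$ linear forms over $F$ cut $W$ in an irreducible curve.*

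*Proof.* Let $R(u_0,\dots,u_j)$ be the Chow form of $W$. It has degree $\Delta$ in each block $u_i$, and it vanishes exactly when the linear forms $u_0,\dots,u_j$ have a common zero on $W$. For $u=(u_2,\dots,u_j)$, write $R_u=R(\cdot,\cdot,u)$.

By Bertini's theorem, a general $u$ over $\bar F$ cuts $W$ in an irreducible curve of degree $\Delta$. The Chow form of that curve has the same zeros and the same degree as $R_u$. So $R_u$ is irreducible of degree $2\Delta$ for general $u$. Hence some Noether form, evaluated on $R_u$, is a nonzero polynomial in $u$. Its degree is at most $12(2\Delta)^6j\Delta<q$, so it is nonzero at some $u$ over $F$.

For this $u$, the polynomial $R_u$ is irreducible. The section of $W$ by $u$ is nonempty, and its components have dimension at least one. A component of larger dimension would make $R_u$ identically zero. Two distinct curves would give two distinct factors of $R_u$. □

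We can now find one curve that is efficient in the number of points it covers.

**Lemma 5.** *Let $X\subseteq F^m$ have $n\ge1$ points, and let $q\ge Cn^7$. Some irreducible curve $\Gamma$ defined over $F$ satisfies $|X\cap\Gamma|=\Omega(n^{1/m}\deg\Gamma)$.*

*Proof.* Put $\lambda=4m^2$ and $k=\lceil n^{1/m}\rceil-1$. If $k<\lambda^m$, then $n=O(1)$ and a line through one point of $X$ suffices. Assume that $k\ge\lambda^m$.

Since $k^m<n$, Lemma 2 gives an irreducible $Z$ of positive dimension such that every polynomial of degree at most $k$ vanishing on $A=X\cap Z$ vanishes on $Z$.

*Step 1: a variety that persists between two degrees.* For $\ell\le k$, let $B(\ell)$ be the common zero set of the polynomials of degree at most $\ell$ that vanish on $A$. This set contains $Z$ and shrinks as $\ell$ grows. It is defined over $F$, because $A\subseteq F^m$.

Let $j(\ell)\in\{1,\dots,m\}$ be the largest dimension of a component of $B(\ell)$ containing $Z$. This function is nonincreasing. Among the $m+1$ degrees $\lambda^i\lfloor k/\lambda^m\rfloor$, for $0\le i\le m$, two consecutive ones therefore give the same value $j$. Call them $\ell$ and $K=\lambda\ell$, and note that $K=\Omega(n^{1/m})$.

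Let $V\supseteq Z$ be a $j$-dimensional component of $B(K)$, and let $\delta=\deg V$. A component of $B(\ell)$ containing $V$ has dimension at most $j$. So $V$ is also a component of $B(\ell)$.

*Step 2: $V$ is defined over $F$.* By the choice of $\lambda$,
$$\binom{K-m\ell+j}{j}\Big/\binom{K+j}{j}\ \ge\ 1-\frac{jm\ell}K\ \ge\ \frac34.\tag{2}$$
Suppose that the Frobenius image $V'$ of $V$ differs from $V$. It is also a component of $B(\ell)$, of dimension $j$ and degree $\delta$. Since $A\subseteq V$ and $V\cup V'\subseteq B(K)$, Lemma 3 and (G2) give
$$\tfrac32\,\delta\binom{K+j}j\le h_{V\cup V'}(K)\le h_A(K)\le h_V(K)\le\delta\binom{K+j}j.$$
This is a contradiction.

Moreover, $h_A(K)=h_V(K)$. By Lemma 3 and (2), $A$ has a $K$-independent subset $Y$ with
$$n\ge|Y|\ge\frac{\delta K^j}{2\cdot m!}.\tag{3}$$

*Step 3: a curve in $V$ through $Y$.* If $j=1$, take $\Gamma=V$. Otherwise, let $p_0,\dots,p_M$ be a basis, over $F$, of the polynomials of degree at most $K+2$ that vanish on $Y$. By Observation 1, adding any two points to $Y$ gives a $(K+2)$-independent set. So the map $\psi=[p_0:\dots:p_M]$ is well defined and injective on $V\setminus Y$.

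The closure $W$ of its image is irreducible, defined over $F$, and of dimension $j$. By (G1) and (3), $\deg W\le\delta(K+2)^j=O(n)$. Lemma 4 now gives $j-1$ linear forms over $F$ that cut $W$ in an irreducible curve $E$. Let $r_1,\dots,r_{j-1}$ be the corresponding combinations of the $p_i$, and set
$$\Gamma=V\cap\{r_1=\dots=r_{j-1}=0\}.$$

This variety is defined over $F$, it contains $Y$, and its components have dimension at least one. The map $\psi$ sends $\Gamma\setminus Y$ injectively into $E$. Hence each component is a curve whose image misses only finitely many points of $E$. Two distinct components would contradict injectivity, so $\Gamma$ is irreducible.

Finally, $\deg\Gamma\le\delta(K+2)^{j-1}$ by (G1). With (3), this gives $|Y|/\deg\Gamma=\Omega(K)$. □

*Proof of Lemma 1.* Apply Lemma 5 repeatedly to the points not yet covered. Let $n_0>n_1>\dots$ be their numbers. The total degree is at most a constant times
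$$\sum_i\frac{n_i-n_{i+1}}{n_i^{1/m}}\le\sum_{s=1}^bs^{-1/m}\le2b^{1-1/m}.\qquad\square$$

## 4 Lower Bounds for a Fixed Number of Variables

### 4.1 From testers to cores

A tester can notice a changed value only at a point whose value is determined by its other queries. The next lemma makes this precise, following the approach of [5] to linear properties.

**Lemma 6.** *Let $D$ be a distribution on $F^m$, and let $\xi:F^m\to F$ be a random function that vanishes outside a set $X$. Suppose that $\Pr[\xi(x)\ne0]\le\eta$ for every $x$, and that $\xi$ is $(\epsilon,D)$-far from $\mathcal P$ with probability at least $9/10$. Then some $S\subseteq F^m$ with $|S|\le Q$ has $|X\cap core_d(S)|>1/(4\eta)$.*

*Proof.* Suppose not. Let $g$ be uniform in $\mathcal P$ and independent of $\xi$. We compare the inputs $g$ and $g+\xi$, both with the distribution $D$. Fixing the coins and the samples turns an optimal tester into a decision tree.

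Consider a leaf with query set $S$. With probability at least $3/4$, $\xi$ vanishes on $core_d(S)$. In that case $\xi|_S$ is a linear combination of separators of degree at most $d$, so $(g+\xi)|_S$ is distributed as $g|_S$. Thus $g+\xi$ reaches each leaf with at least $3/4$ of the probability that $g$ does.

Summing over the accepting leaves, $g+\xi$ is accepted with probability at least $\frac34\cdot\frac23=\frac12$. But $g+\xi$ is as far from $\mathcal P$ as $\xi$ is, so this probability is at most $\frac13+\frac1{10}$. □

For the rest of this section, put $t=\lfloor1/(2\epsilon)\rfloor$.

**Corollary 1.** *Let $q\ge4d$. For every set $X\subseteq F^m$ of $t$ points, some $S\subseteq F^m$ with $|S|\le Q$ has $|X\cap core_d(S)|>t/4$.*

*Proof.* Let $D$ be the equal mixture of $U$ and the uniform distribution on $X$. Let $\xi$ be the indicator of a uniform point of $X$. Its $D$-distance from the zero function is at least $1/(2t)\ge\epsilon$. Every other member of $\mathcal P$ is nonzero on at least $3/4$ of $F^m$, and so has $D$-distance at least $1/4$ from $\xi$. Apply Lemma 6 with $\eta=1/t$. □

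### 4.2 Large fields

**Theorem 2.** *If $q\ge C(d/\epsilon+\epsilon^{-7})$, then $Q=\Theta(d\,\epsilon^{-(1-1/m)}+\epsilon^{-1})$.*

The lower bound uses the fact that a core has small rank. The following lemma holds for every $q$ and $m$.

**Lemma 7.** *Let $S\subseteq\bar F^m$ be finite, and let $s,k,d'$ be positive integers with $3sk\le d'$. Then $T=core_{d'}(S)$ satisfies $h_T(k)\le|S|/s$.*

*Proof.* Identify each point with the vector of its monomials of degree at most $k$. Linear functionals then correspond to polynomials of degree at most $k$. Choose a subspace $E$ that maximizes $|S\cap E|-s\dim E$. The maximum is nonnegative, so $\dim E\le|S|/s$. It suffices to show that $T\subseteq E$.

Let $x\in S\setminus E$, and let $E'=E+\langle x\rangle$. By maximality, a subspace that contains $E$ and has dimension $\dim E+i$ contains at most $si$ points of $S\setminus E$. In particular, $E'\setminus E$ contains at most $s-1$ points of $S$ besides $x$. For each of them, take an affine function that vanishes there but not at $x$.

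A nonempty subset of $S\setminus E'$ of rank $i$ modulo $E'$ has at most $s(i+1)\le2si$ points. The Rado–Horn theorem [15] says that a family of vectors splits into $n$ independent sets if every subfamily has size at most $n$ times its rank. So $S\setminus E'$ splits into $2s$ sets, possibly empty, each independent modulo $E'$.

For each such set $I$, we have $x\notin E+\langle I\rangle$. Hence some polynomial of degree at most $k$ vanishes on $I$ and on $S\cap E$, but not at $x$. The product of all the chosen polynomials separates $x$ in $S$, and its degree is at most $s-1+2sk\le d'$. □

*Proof of Theorem 2.* The upper bound is Theorem 1 with $b=\lfloor1/\epsilon\rfloor$.

For the lower bound, let $k=\lfloor mt^{1/m}\rfloor$. Then $k<q$ and $\binom{m+k}m\ge(1+k/m)^m\ge t$. So $F^m$ contains a $k$-independent set $X$ of $t$ points. Take $S$ from Corollary 1, and let $T=core_d(S)$. Then $|S|\ge h_T(k)>t/4$. If $d\ge 3k$, apply Lemma 7 with $s=\lfloor d/(3k)\rfloor$. In all cases,
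$$Q\ge\frac t4\max\Big\{1,\Big\lfloor\frac d{3k}\Big\rfloor\Big\}=\Omega\big(t+d\,t^{1-1/m}\big).\tag{4}$$
This completes the proof. □

### 4.3 The dependence on the field

**Theorem 3.** *If $q\ge Cd$ and $d\ge C\epsilon^{-\max\{m,7\}}$, then*
$$Q=\Theta\left(\frac{d/\epsilon}{\min\{\epsilon^{-1/m},\ (q/d)^{1/(m-1)}\}}\right).$$

We show that the core of a small query set lies on curves that contain many of the queries. Over a small field, such curves must have low degree. They can then contain only a few points of a suitably chosen set $X$.

**Lemma 8.** *Let $d\ge4(15t)^m$, and let $S\subseteq\bar F^m$ have at most $dt$ points. Then $core_d(S)$ is covered by irreducible curves of total degree at most $30|S|/d$, where each curve $\Gamma$ contains at least $d\deg\Gamma/30$ points of $S$.*

*Proof.* Choose a curve $\Lambda$, possibly empty or reducible, that maximizes $|S\cap\Lambda|-\frac d{30}\deg\Lambda$. Maximality has three consequences:

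- $\deg\Lambda\le30|S|/d\le d/2$;
- each component $\Gamma$ of $\Lambda$ contains at least $d\deg\Gamma/30$ points of $S$;
- every curve $\Lambda'$ contains at most $d\deg\Lambda'/30$ points of $S\setminus\Lambda$.

We claim that $S\setminus\Lambda$ is $d'$-independent, where $d'=\lfloor d/2\rfloor$. The claim proves the lemma. Indeed, given $x\in S\setminus\Lambda$, take its separator in $S\setminus\Lambda$. By (G3), we may multiply it by a polynomial of degree at most $d/2$ that vanishes on $\Lambda$ but not at $x$. This shows that $x\notin core_d(S)$.

Suppose that the claim fails, and let $T\subseteq S\setminus\Lambda$ be a minimal set that is not $d'$-independent. Then $core_{d'}(T)=T$, and $|T|\ge d/2$ by Observation 1. Put $\sigma=|T|/d\le t$ and $k=15t$. Since $d\ge4k^2$, we have $\lfloor d'/(3k)\rfloor\ge d/(7k)$. Lemma 7 gives
$$h_T(k)\le7\sigma k<k^2/2.$$

Let $\Lambda'$ be the union of the varieties that Lemma 2 provides for $T$ and $k$. A polynomial of degree at most $k$ that vanishes on $T$ vanishes on $\Lambda'$, so $h_{\Lambda'}(k)\le7\sigma k$. By (G3), $\Lambda'$ has no component of dimension two or more, and $\deg\Lambda'\le14\sigma$.

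Now $\Lambda'$ misses at most $k^m\le d/4\le|T|/2$ points of $T$. The third consequence above gives
$$\frac{|T|}2\le\frac{14\sigma d}{30}=\frac{7|T|}{15},$$
a contradiction. □

**Lemma 9.** *If $q\ge Ct^3$, there is a set $X\subseteq F^m$ of $t$ points such that every irreducible curve of degree $\Delta$ contains $O(\Delta^{1+1/(m-1)})$ points of $X$.*

*Proof.* Choose $t$ points independently and uniformly. They are distinct with probability greater than $1/2$. Only degrees $\Delta\le t$ need to be considered.

Fix such a $\Delta$. Let $k=\lceil(2\cdot m!\,\Delta)^{1/(m-1)}\rceil$ and $h=\Delta(k+1)$, so that $\binom{m+k}m>h$. By (G2), every subset $A$ of an irreducible curve of degree $\Delta$ has $h_A(k)\le h$.

Fix $2h$ of the random points, and expose them in order. As long as the exposed set $A$ has $h_A(k)\le h$, some nonzero polynomial of degree at most $k$ vanishes on it. The next point then fails to increase $h_A(k)$ with probability at most $k/q$. If all $2h$ points lie on an irreducible curve of degree $\Delta$, at least $h$ such failures occur.

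A union bound shows that some such curve contains $2h$ of the points with probability at most
$$t^{2h}\,2^{2h}(k/q)^h=(4t^2k/q)^h\le10^{-\Delta},$$
since $k=O(t)$. These probabilities sum to at most $1/9$. □

*Proof of Theorem 3.* Let $C_1$ be the constant of Theorem 1. The upper bound follows from that theorem with
$$b=\Big\lfloor\min\big\{1/\epsilon,\ (q/(2C_1d))^{m/(m-1)}\big\}\Big\rfloor.$$
The additive term $1/\epsilon$ is absorbed, because $d\ge b$.

The proof of (4) used only that $q\ge4d$ and $q>mt^{1/m}$, so (4) holds here too. It remains to show that $Q=\Omega\big(dt/(q/d)^{1/(m-1)}\big)$. We may assume that $Q\le dt$.

Take $X$ from Lemma 9, take $S$ from Corollary 1, and cover $core_d(S)$ as in Lemma 8. Consider one of the curves, of degree $\Delta\le30t$. It has at least $d\Delta/30$ points in $F^m$. By (G4) it has at most $2q$ such points, so $\Delta\le60q/d$. The curve therefore contains $O\big(\Delta\,(q/d)^{1/(m-1)}\big)$ points of $X$. The degrees sum to at most $30Q/d$, and so
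$$\frac t4<|X\cap core_d(S)|=O\Big(\frac Qd\,(q/d)^{1/(m-1)}\Big).\qquad\square$$

## 5 Small Fields and Many Variables

We now allow any finite field and any $d\ge2$. Write $d=a(q-1)+r$ with $a\ge0$ and $2\le r\le q$, and put $w=rq^a$. Over $GF(2)$ we have $w=2^{d-1}$.

**Theorem 4.** *For every $q$, $d\ge2$ and $\epsilon\le1/8$, and all $m$ sufficiently large in terms of these,*
$$Q\ge\frac{w}{128\,\epsilon\log_2w}.$$
*In particular, $Q=\Omega(2^d/(d\epsilon))$ over $GF(2)$.*

We need a stronger rank bound for cores over small fields. Call $Y\subseteq T$ a *claw* of $T$ if $Y$ is affinely independent and its affine span contains no other point of $T$. Nelson and Norin [19] determined the smallest simple matroids of given rank with no large claw. Their theorem implies that if the largest claw of a nonempty set $T$ has size $\tau$, then
$$|T|\ge\tau\big(2^{h_T(1)/\tau}-1\big).\tag{5}$$

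**Lemma 10.** *For $S\subseteq F^m$ and $T=core_d(S)$, we have $h_T(1)\le8|S|\log_2w/w$.*

*Proof.* Assume that $T$ is nonempty. It is the union of the minimal subsets of $S$ that are not $d$-independent, so $core_d(T)=T$. Let $Y$ be a largest claw of $T$, and let $\tau=|Y|$.

Choose $\ell_1,\dots,\ell_a$ independently and uniformly among the affine functions over $F$ that vanish on $Y$. Each point of $T\setminus Y$ is a common zero with probability $q^{-a}$. Fix a choice for which the set $R$ of these common zeros has size at most $|T|/q^a$.

On $T$, the polynomial $\prod_i(1-\ell_i^{q-1})$ is the indicator of $Y\cup R$. Its degree is at most $d-r$, so $Y\subseteq core_r(Y\cup R)$.

If $|R|<\tau$, some $y\in Y$ lies outside the affine span of $R$. A product of two affine functions would then separate $y$ in $Y\cup R$, which is impossible since $r\ge2$. So $|R|\ge\tau$. Together with Lemma 7 for $k=1$, this gives
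$$2|R|\ge\tau+|R|\ge\max\{2,\lfloor r/3\rfloor\}\,\tau\ge r\tau/4.$$
Hence $\tau\le8|S|/w$.

By (5), $h_T(1)\le\tau\log_2(1+|S|/\tau)$. This expression increases with $\tau$, so it is at most $(8|S|/w)\log_2(1+w/8)$. Finally, $1+w/8\le w$. □

*Proof of Theorem 4.* Let $N=\lceil w/\epsilon\rceil$. We may assume that $Q\le N$. Put
$$M=\big\lceil((m+1)^d\ln q+3)/\epsilon\big\rceil.$$
For large $m$ we have $(Mq)^N<q^m$. So we can greedily choose a set $X\subseteq F^m$ of $M$ points in which every subset of size at most $N$ is affinely independent.

Let $D$ be uniform on $X$. Let $\xi$ take the value $1$ at each point of $X$ independently with probability $4\epsilon$, and the value $0$ otherwise. A fixed $p\in\mathcal P$ differs from $\xi$ at each point of $X$ independently with probability at least $4\epsilon$. By the Chernoff bound, $dist_D(p,\xi)<\epsilon$ has probability at most $e^{-\epsilon M}$. Since $|\mathcal P|\le q^{(m+1)^d}$, the function $\xi$ is $(\epsilon,D)$-far from $\mathcal P$ with probability at least $1-e^{-3}>9/10$.

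Lemma 6 gives a set $S$ with $|S|\le Q$ and $|X\cap core_d(S)|>1/(16\epsilon)$. The set $X\cap core_d(S)$ has at most $N$ points, so it is affinely independent. Lemma 10 now yields $1/(16\epsilon)<8Q\log_2w/w$. □

*Remark 1.* Over $GF(2)$, Lemma 10 is tight up to a constant factor, as a union of $(d+1)$-dimensional flats in general position shows. We do not know whether the factor $d$ between Theorem 4 and the upper bound $O(2^d/\epsilon)$ can be removed by another argument. For fixed $m$, we have not determined the complexity outside the ranges of Theorems 2 and 3.

## References

1. V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, and Y. Yoshida, *Low degree testing over the reals*, SODA 2023.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, JACM 45, 1998.
3. I. Banerjee, *Error terms for the motives of discriminant complements and a Cayley–Bacharach theorem*, arXiv:2403.07272.
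4. S. Basu and M. Sombra, *Polynomial partitioning on varieties of codimension two and point-hypersurface incidences in four dimensions*, arXiv:1406.2144.
5. E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, *Some 3CNF properties are hard to test*, SIAM J. Comput. 35, 2005.
6. A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman, *Optimal testing of Reed–Muller codes*, FOCS 2010.
7. W. Bruns and J. Herzog, *Cohen–Macaulay Rings*, Cambridge University Press, 1993.
8. A. Cafure and G. Matera, *Improved explicit estimates on the number of solutions of equations over a finite field*, Finite Fields Appl. 12, 2006.
9. M. Chardin, *Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique*, Bull. Soc. Math. France 117, 1989.
10. M. Chardin and P. Philippon, *Régularité et interpolation*, J. Algebraic Geom. 8, 1999.
11. R. Cramer, C. Xing, and C. Yuan, *Efficient multi-point local decoding of Reed–Muller codes via interleaved codex*, arXiv:1604.01925.
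12. K. Friedl and M. Sudan, *Some improvements to total degree tests*, ISTCS 1995.
13. O. Goldreich, S. Goldwasser, and D. Ron, *Property testing and its connection to learning and approximation*, JACM 45, 1998.
14. S. Halevy and E. Kushilevitz, *Distribution-free property testing*, RANDOM 2003.
15. A. Horn, *A characterization of unions of linearly independent sets*, J. London Math. Soc. 30, 1955.
16. Y. Huang, B. Kadets, and O. Martin, *Low degree subvarieties of universal hypersurfaces*, arXiv:2506.08848.
17. E. Kaltofen, *Effective Noether irreducibility forms and applications*, J. Comput. System Sci. 50, 1995.
18. J. Levinson and B. Ullery, *A Cayley–Bacharach theorem and plane configurations*, arXiv:2102.08525.
19. P. Nelson and S. Norin, *The smallest matroids with no large independent flat*, arXiv:1909.02045.
20. M. N. Walsh, *The polynomial method over varieties*, Invent. Math. 222, 2020.
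21. *Endomorphism towers of graded powers, syzygies and points in projective space*, preprint, arXiv:2612.25415.
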